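\documentclass[sigconf,nonacm]{acmart}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\sloppy
\title{Additive Approximation Algorithms for Drone Delivery Packing with a Battery Reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the \textit{drone-delivery packing problem} (DDP) of Jana and Mandal, $n$ deliveries with fixed time intervals and energy costs must be assigned to as few drones of battery budget $B$ as possible. This is bin packing with an interval conflict graph. When many deliveries overlap, the known guarantees allow at least twice the optimum number $\OPT$ of drones. We ask how many extra drones an efficient algorithm needs if each drone may draw on a small reserve $\varepsilon B$.

We give a deterministic algorithm, polynomial in the input size and $1/\varepsilon$, that uses $\OPT+\mathcal{O}(\kappa\min\{\kappa,\log n\})$ drones of budget $(1+\varepsilon)B$, where $\kappa=\varepsilon^{-2}\log(\OPT/\varepsilon)$ and $\OPT$ refers to budget $B$. For fixed $\varepsilon$ this is $\OPT+\mathcal{O}(\log^2\OPT)$, however the intervals overlap. If $B$ and the costs are integers, we obtain $\OPT+\mathcal{O}(B\min\{B,\log n\})$ drones with no reserve. Conversely, unless $\mathrm{P}=\mathrm{NP}$, polynomial-time algorithms need $\Omega(1/\varepsilon)$ extra drones in the first setting and $\Omega(B)$ in the second (for $B$ a multiple of $7$).
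\end{abstract}

\maketitle

\section{Introduction}

A truck that carries a fleet of drones can serve customers on both sides of its route without making detours, and such systems have become a standard model of last-mile delivery \cite{MurrayChu,Betti}. The size of the fleet depends on how the flights overlap in time and on how much energy each drone may spend. The overlaps are fixed by the timetable. The energy budget is a planning figure, which an operator may set below the physical capacity of the battery. This paper studies what a little of that margin is worth in drones.

\vspace{1mm}
\noindent\textit{Challenges:}
In ordinary bin packing, slightly larger bins make the problem easy. Large items are rounded to a few sizes, and small items are added greedily afterwards \cite{HS}. With time intervals the greedy step fails. A delivery of negligible cost still occupies a drone for its whole interval, and there may be many moments at which the entire optimal fleet is in the air. So cheap deliveries cannot be left for later. Nor can their costs be rounded up to a coarse grid, since one drone may fly arbitrarily many of them. Finally, the number of crowded moments is not bounded by any function of the fleet size, so a union bound over time does not give an error that is small compared with the optimum.

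\vspace{1mm}
\noindent\textit{Drone-delivery packing problem:}
Jana and Mandal \cite{JM22} introduced DDP, in which every delivery must be flown and the number of drones is minimized. They gave algorithms that use at most $2\,\OPT+\Delta+1$ and $2\,\OPT+\omega$ drones, where $\Delta$ and $\omega$ are the maximum degree and the clique size of the conflict graph. The term $\omega$ can be as large as $\OPT$.

We ask whether an arbitrarily small battery reserve removes both the factor $2$ and the term $\omega$. It does, at the price of a polylogarithmic number of extra drones. We also show that the number of extra drones must grow as the reserve shrinks, which is not the case in bin packing.

\vspace{1mm}
\noindent{\bf Contributions.}
Throughout, $\OPT$ is the optimum for the original budget $B$, and \textit{reserve $\varepsilon$} means that our drones may spend $(1+\varepsilon)B$. All our algorithms are deterministic.
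\begin{itemize}
\item With reserve $\varepsilon$, we schedule any instance on $\OPT+\mathcal{O}(\kappa\min\{\kappa,\log n\})$ drones, where $\kappa=\varepsilon^{-2}\log(\OPT/\varepsilon)$, in time polynomial in the input size and $1/\varepsilon$ (Theorem~\ref{thm:main}). For fixed $\varepsilon$, we also obtain $(1+\varepsilon)\OPT$ drones with reserve $\varepsilon$ and no additive term (Corollary~\ref{cor:ptas}).
\item Without a reserve, we obtain $\OPT+\mathcal{O}(B\min\{B,\log n\})$ drones if $B$ and the costs are integers (Theorem~\ref{thm:int}). If instead all costs are at most $B/k$ for a fixed integer $k\ge2$, we obtain asymptotic ratio $k/(k-1)$ (Corollary~\ref{cor:small}).
\item We prove that it is NP-hard to avoid $\Omega(1/\varepsilon)$ extra drones with reserve $\varepsilon$, or $\Omega(B)$ extra drones with integer costs and $B$ a multiple of $7$, even if all costs are at least $B/7$ (Theorem~\ref{thm:hard}). So the error of Theorem~\ref{thm:int} is optimal up to a factor $\mathcal{O}(\log n)$. We match the bound $\Omega(1/\varepsilon)$ up to the same factor when all costs are at least a constant fraction of $B$ (Corollary~\ref{cor:large}).
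\end{itemize}

\vspace{1mm}
\noindent{\bf Related Work.}
\textit{Murray and Chu} \cite{MurrayChu} studied the joint routing of a truck and a drone. \textit{Betti Sorbelli et al.} \cite{Betti} fixed the route and the delivery intervals and maximized the profit of a given fleet. In an extended version of their paper on DDP, \textit{Jana and Mandal} \cite{JM26} proved a ratio $2+\psi$, where $\psi$ tends to $0$ as the costs become small, and also treated battery stations. \textit{Jana et al.} \cite{Online} gave a $2.7$-competitive online algorithm.

DDP is a case of bin packing with conflicts. For interval graphs, \textit{Epstein and Levin} \cite{EL} gave a $7/3$-approximation, the best published ratio we know for arbitrary costs. The scheme of \textit{Jansen} \cite{Jansen} for inductive graphs gives $(1+\varepsilon)\OPT+\mathcal{O}(\omega/\varepsilon^2)$ drones, which is near-optimal when $\omega$ is much smaller than $\OPT$. For disjoint unions of cliques, \textit{Doron-Arad et al.} \cite{DKS} gave an asymptotic approximation scheme. The closest results with enlarged bins are the makespan schemes of \textit{Hochbaum and Shmoys} \cite{HS}, without conflicts, and of \textit{Das and Wiese} \cite{DW}, for disjoint unions of cliques. In our terms, both use at most $\OPT$ drones with any fixed reserve. Theorem~\ref{thm:hard} shows how far this is from extending to interval graphs.

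For bin packing itself, \textit{Karmarkar and Karp} \cite{KK} and \textit{Hoberg and Rothvoss} \cite{HR} obtained additive errors $\mathcal{O}(\log^2\OPT)$ and $\mathcal{O}(\log\OPT)$. Recent preprints show that every constant error \cite{OAI}, and even an error $o(\log^*\OPT)$ \cite{DA}, is NP-hard to achieve. Those lower bounds disappear if $B$ is a fixed integer with integer sizes, or if a fixed reserve is allowed.

Several of our tools are borrowed. Flow formulations over load levels are standard in bin packing \cite{VdC} and electric vehicle scheduling \cite{EV}. \textit{Eisenbrand et al.} \cite{EPR} connected additive errors in bin packing with the discrepancy of permutations. We use the bit-by-bit rounding of \textit{Lov\'asz et al.} \cite{LSV} and the block argument of \textit{Bohus} \cite{Bohus}, which builds on \textit{Beck and Fiala} \cite{BF}. We pair consecutive endpoints as in balanced interval colouring \cite{Balanced}. Our exchange step is a deterministic form of pivotal sampling \cite{DT}, or pipage rounding \cite{AS}. What we add is a relaxation in which cheap deliveries change a drone's level only fractionally, a rounding of it whose error does not depend on $n$, and a dispatch rule that bounds the true load of every drone.

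\vspace{1mm}
\noindent{\bf Roadmap.}
Section~\ref{section:model} fixes the model. Section~\ref{section:hardness} proves the lower bound and formulates the linear program. Section~\ref{section:algos} contains the algorithms, and Section~\ref{section:concl} lists what remains open.

\section{Model and Preliminaries}\label{section:model}

\noindent\textbf{Model:}
We follow \cite{JM22}. Each delivery $j\in\mathcal{N}=\{1,\dots,n\}$ has a closed interval $I_j=[t_j^L,t_j^R]$, from launch to return, and a rational cost $0<c_j\le B$. A set $S\subseteq\mathcal{N}$ is \textit{compatible} if its intervals are pairwise disjoint. Its \textit{load} is $\sum_{j\in S}c_j$. It is \textit{feasible} if it is compatible and has load at most $B$. Then $\OPT$ is the least number of feasible sets that partition $\mathcal{N}$.

A \textit{fractional partition} gives weights $\lambda_S\ge0$ to the feasible sets so that $\sum_{S\ni j}\lambda_S=1$ for every $j$. Let $\OPT^*\le\OPT$ be the least total weight of a fractional partition. We write $\log z$ for $\max\{1,\log_2z\}$.

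\vspace{1mm}
\noindent{\bf Events.}
Sort the $2n$ launches and returns by time, putting launches before returns in case of ties, and call them events $1,\dots,2n$. Let $L_j<R_j$ be the events of delivery $j$. Deliveries $j$ and $j'$ are compatible exactly when $R_j<L_{j'}$ or $R_{j'}<L_j$.

\begin{definition}[DDP with reserve $\varepsilon$]
Given an instance of DDP and $0<\varepsilon\le1$, partition $\mathcal{N}$ into compatible sets of load at most $(1+\varepsilon)B$, one for each drone. The number of sets is compared with $\OPT$.
\end{definition}

\section{Problem Hardness}\label{section:hardness}

Bodlaender and Jansen \cite{BJ} proved that the following problem is NP-complete: given a family $H$ of intervals and an integer $q$, can $H$ be partitioned into at most $q$ classes, each consisting of at most four pairwise disjoint intervals? We place many copies of $H$ so that one extra drone can help only a bounded number of them.

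\begin{theorem}\label{thm:hard}
Fix an integer $r\ge1$ and let $B=7(r+1)$. Given an integer $m$ and an instance with integer costs in $[B/7,B]$, it is NP-hard to distinguish $\OPT\le m$ from $\OPT\ge m+r/28$.

Hence, unless $\mathrm{P}=\mathrm{NP}$, for each fixed $\varepsilon<1/14$ no polynomial-time algorithm with reserve $\varepsilon$ always uses fewer than $\OPT+\frac{1}{196\varepsilon}-\frac1{14}$ drones, even if all costs are at least $B/7$.
\end{theorem}
\begin{proof}
Let $(H,q)$ be given. We may assume $q\le|H|\le4q$, since otherwise the answer is immediate. Add isolated intervals until $|H|=4q$; this does not change the answer. Put $c=r+1$ and $m=rq$, so that $B=7c$. For each $u=1,\dots,r$ create
\begin{itemize}
\item a copy $H_u$ of $H$, scaled to lie in $(u,u+1)$, whose members are \textit{inner} deliveries of cost $c$;
\item $q$ \textit{heads} with interval $[0,u]$ and cost $2c-u$;
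\item $q$ \textit{tails} with interval $[u+1,r+2]$ and cost $c+u$.
\end{itemize}
If $(H,q)$ is a yes-instance, each class of $H_u$ forms a feasible set together with one head and one tail of index $u$. Thus $\OPT\le m$.

Now let $(H,q)$ be a no-instance, and consider a solution with $m+d$ drones. A drone has at most one head and at most one tail. If it has a head of index $u$ and a tail of index $v$, then $u\le v$ by compatibility, and the two cost $3c+v-u$ together. Each head and each tail costs more than $c$. So there are four kinds of drones.
\begin{enumerate}
\item A head and a tail with $u=v$. Such a drone has at most $4$ inner deliveries, all from $H_u$.
\item A head and a tail with $u<v$, and at most $3$ inner deliveries.
\item A head or a tail but not both, and at most $5$ inner deliveries.
\item Neither a head nor a tail, and at most $7$ inner deliveries.
\end{enumerate}
Let $n_1,\dots,n_4$ be their numbers. Counting heads and tails gives $2n_1+2n_2+n_3=2m$, and therefore $n_3+2n_4=2d$. Counting the $4m$ inner deliveries gives
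\[
4n_1+4n_2+2n_3\le4n_1+3n_2+5n_3+7n_4,
\]
so $n_2\le3n_3+7n_4$. At most $q$ drones of the first kind have index $u$, and they cannot cover $H_u$. Hence each copy has a delivery on a drone of another kind, and
\[
r\le3n_2+5n_3+7n_4\le14n_3+28n_4=28d.
\]

For the second statement take $r=\lceil1/(7\varepsilon)\rceil-2\ge1$. Then $B<1/\varepsilon$, so an integer load of at most $(1+\varepsilon)B$ is at most $B$. Also $r/28\ge\frac1{196\varepsilon}-\frac1{14}$.
\end{proof}

The reduction remains polynomial if $r=|H|$. An error $\Omega(B)$ is therefore also unavoidable on instances with $n\le B^2$, where Theorem~\ref{thm:int} achieves $\mathcal{O}(B\log B)$.

\subsection{LP Formulation}

Choose a rational energy unit $\eta>0$ and an integer $K\ge B/\eta$. Write
\[
s_j=c_j/\eta=g_j+p_j,\qquad g_j\in\mathbb{Z}_{\ge0},\quad0\le p_j<1.
\]
The \textit{level} of a drone is an integer in $\{0,\dots,K+1\}$ that estimates how many units it has spent. Delivery $j$ may be launched from any level $a\in\{0,\dots,K-g_j\}$. In the relaxation, a fraction $1-p_j$ of the drone comes back at level $a+g_j$ and a fraction $p_j$ at level $a+g_j+1$.

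Let $e_0,\dots,e_{K+1}$ be the unit vectors indexed by the levels. Define $h\colon[0,K+1]\to\mathbb{R}^{K+2}$ by
\[
h(i+p)=(1-p)e_i+p\,e_{i+1}\qquad(i\in\{0,\dots,K\},\ 0\le p\le1).
\]
The variable $x_{j,a}$, for $0\le a\le K-g_j$, is the extent to which $j$ is launched from level $a$. The \textit{balance} after event $t$ is the vector
\[
b^t(x)=\sum_{j:R_j\le t}\sum_ax_{j,a}\,h(a+s_j)-\sum_{j:L_j\le t}\sum_ax_{j,a}\,e_a,
\]
with $b^0(x)=0$. The \textit{level LP} is
\begin{align}
\min\quad&M\notag\\
\text{subject to}\quad&\textstyle\sum_ax_{j,a}=1&&\forall j\in\mathcal{N},\label{eq:assign}\\
&Me_0+b^t(x)\ge0&&\forall t\in\{0,\dots,2n\},\label{eq:balance}\\
&x\ge0.\notag
\end{align}
Constraint (\ref{eq:balance}) says that if $M$ drones start at level $0$, then no level ever runs out of drones.

\begin{lemma}\label{lem:lp}
Let $\xi_1,\dots,\xi_n$ be independent $0/1$ variables with $\mathbb{E}\,\xi_j=p_j$. Suppose that $\delta<1$ and that $\Pr[\sum_{j\in S}(g_j+\xi_j)>K]\le\delta$ for every feasible set $S$. Then the level LP has value at most $\OPT^*/(1-\delta)$.
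\end{lemma}
\begin{proof}
Fix a feasible set $S$ and fly its deliveries in time order, starting with a drone at level $0$. Just before delivery $j$, if the current drone has level above $K-g_j$, replace it by a fresh drone at level $0$. Let $A_j^S$ be the level from which $j$ is launched, and let the drone return at level $A_j^S+g_j+\xi_j$. Let $N_S$ be the number of drones used.

The event that the $k$-th drone starts with delivery $j$ depends only on the variables of the deliveries before $j$. That drone can be replaced only if the sum of $g_{j'}+\xi_{j'}$, over $j$ and the later members of $S$, exceeds $K$. These deliveries form a feasible set, so this has conditional probability at most $\delta$. Thus $\Pr[N_S>k]\le\delta^k$ and $\mathbb{E}N_S\le1/(1-\delta)$.

For each $t$, the vector
\[
N_Se_0+\sum_{j\in S:R_j\le t}e_{A_j^S+g_j+\xi_j}-\sum_{j\in S:L_j\le t}e_{A_j^S}
\]
counts by level those of the $N_S$ drones that are on the truck after event $t$. So it is nonnegative. As $A_j^S$ is independent of $\xi_j$, the expectation of $e_{A_j^S+g_j+\xi_j}$ is $\sum_a\Pr[A_j^S=a]\,h(a+s_j)$.

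Take an optimal fractional partition $\lambda$ and put
\[
x_{j,a}=\sum_{S\ni j}\lambda_S\Pr[A_j^S=a],\qquad M=\sum_S\lambda_S\,\mathbb{E}N_S.
\]
Then (\ref{eq:assign}) holds. Taking expectations of the vectors above and adding them with weights $\lambda_S$ gives (\ref{eq:balance}).
\end{proof}

\section{Approximation Algorithms}\label{section:algos}

We turn a solution of the level LP into a schedule in two steps. \textsc{RoundLevels} gives each delivery a single launch level and changes the balances very little. \textsc{Dispatch} then assigns actual drones. Our algorithms differ in the choice of $\eta$ and $K$.

\subsection{Rounding Algorithm for the Level LP}

\noindent\textbf{Variable Specification:}
Put
\[
P=\sum_jp_j,\qquad D=\min\{\log(nK),\ K+\log P\}.
\]
A \textit{move} is a triple $(j,a,a')$ with $0\le a<a'\le K-g_j$. To \textit{apply} it with sign $\sigma\in\{-1,1\}$ and step $\theta$ means to add $\sigma\theta$ to $x_{j,a}$ and subtract $\sigma\theta$ from $x_{j,a'}$.

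\vspace{1mm}
\noindent\textit{Description of Algorithm \ref{alg:round}:}
The algorithm first makes all entries of $x$ multiples of a small power of two. It then removes the lowest bit of all entries, repeatedly, by applying moves. The signs of the moves are chosen so that their effects on the balances nearly cancel.

\begin{algorithm}
\caption{\textsc{RoundLevels}($x$)}\label{alg:round}
\DontPrintSemicolon
$\theta\gets$ the largest power of $2$ that is at most $1/(n(K+1))$\;
For each $j$, change $x_{j,0},x_{j,1},\dots$ by rounding their partial sums down to multiples of $\theta$\;
\While{$\theta<1$}{
For each $j$, pair the levels $a$ for which $x_{j,a}/\theta$ is odd; each pair $a<a'$ gives a move $(j,a,a')$\;
Choose signs for these moves by Lemma \ref{lem:signs}\;
Apply every move with its sign and step $\theta$\;
$\theta\gets2\theta$\;
}
\textbf{return} $x$\;
\end{algorithm}

An \textit{array} is a rational matrix with one row for each level and one column for each event. Its \textit{mass} is the sum of the absolute values of its entries. The first lemma is a weighted form of the argument of Bohus \cite{Bohus}. Its bound depends on the total mass and not on the number of arrays.

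\begin{lemma}\label{lem:mass}
Let $u_1,\dots,u_q$ be arrays, each of mass at most $\mu$, whose masses sum to at most $\Lambda\mu$. In polynomial time we can find signs $\sigma_v$ such that, in $\sum_v\sigma_vu_v$, every initial segment of every row sums to $\mathcal{O}(\mu\log\Lambda)$ in absolute value.
\end{lemma}
\begin{proof}
Scale so that $\mu=1$. Write the entries of all the arrays in one list, sorted by row and then by column, with ties broken arbitrarily. We maintain $z\in[-1,1]^q$, initially $0$, and weight each entry of $u_v$ by $z_v$. An initial segment of a row corresponds to the difference of two prefixes of the list. So it suffices to make $z$ a sign vector while keeping the weighted sums of all prefixes small.

Call $v$ \textit{free} if $|z_v|<1$. In one round, let $\Lambda'$ be the total mass of the free arrays. Cut the sublist of their entries into consecutive blocks of mass in $[2,3)$, followed by a remainder of mass less than $2$. This is possible because no entry exceeds $1$ in absolute value. There are at most $\Lambda'/2$ blocks.

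Consider all choices of the free coordinates in $[-1,1]$ that preserve the weighted sum of every block. They form a nonempty polytope, and we move to one of its vertices. At most $\Lambda'/2$ coordinates remain free, so the free arrays now have total mass at most $\Lambda'/2$. The entries of a prefix that were free at the start of the round consist of whole blocks and a part of mass less than $3$. Hence its weighted sum changes by at most $6$.

After $k$ rounds at most $\Lambda/2^k$ coordinates are free, so there are $\mathcal{O}(\log\Lambda)$ rounds. Each round multiplies the common denominator of $z$ by a determinant of polynomial bit length, so the procedure takes polynomial time.
\end{proof}

\begin{lemma}\label{lem:signs}
Given at most $K$ moves for each delivery, we can choose signs in polynomial time such that applying all the moves with step $\theta$ changes each coordinate of each $b^t(x)$ by $\mathcal{O}(\theta D)$.
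\end{lemma}
\begin{proof}
The balances are linear in $x$, so take $\theta=1$. Associate with the move $(j,a,a')$ the array whose only nonzero columns are
\[
-(e_a-e_{a'})\ \text{ at }L_j,\qquad h(a+s_j)-h(a'+s_j)\ \text{ at }R_j.
\]
Applying the move with sign $+1$ changes $b^t$ by the sum of the first $t$ columns. There are at most $nK$ arrays, each of mass at most $4$. Lemma~\ref{lem:mass} therefore gives signs with error $\mathcal{O}(\log(nK))$.

We now construct signs with error $\mathcal{O}(K+\log P)$. The algorithm keeps the better of the two choices.

\textit{Ends and links.} A \textit{type} is a pair $\tau=(i,i')$ with $0\le i<i'\le K$, and we put $v_\tau=e_i-e_{i'}$. The array of the move $(j,a,a')$ is the sum of three parts:
\begin{itemize}
\item the \textit{launch end} $-v_\tau$ in column $L_j$, of type $\tau=(a,a')$;
\item the \textit{return end} $+v_{\tau'}$ in column $R_j$, of type $\tau'=(a+g_j,a'+g_j)$;
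\item a \textit{residue} in column $R_j$, of mass at most $4p_j$.
\end{itemize}
For each type, list its ends in event order, and \textit{link} the first to the second, the third to the fourth, and so on. At most one end of each type stays unlinked. Every move has two ends, so the links arrange the moves into disjoint paths and cycles. A single move whose ends are linked to each other counts as a cycle. Each path has an unlinked end, so there are at most $K^2$ paths.

Traverse each path and cycle in one direction. Give a move the provisional sign $+1$ if it is entered through its launch end, and $-1$ otherwise. In both cases, the signed end through which the move is entered equals $-v_\tau$ for its own type $\tau$, and the signed end through which it is left equals $+v_{\tau'}$ for its own type $\tau'$. Thus the two ends of every link carry opposite vectors.

\textit{Pieces.} Give the move $(j,a,a')$ weight $p_j<1$. The total weight is at most $KP$. A path or cycle of weight less than $1$ is kept as a single \textit{piece}. A path or cycle of weight $w\ge1$ is cut into paths by deleting links: open it if it is a cycle, and end a piece whenever its weight reaches $1$. This gives at most $w+1\le2w$ pieces, each of weight less than $2$. Altogether at most $K^2+2KP$ pieces are paths. The other pieces are cycles and have no unlinked ends.

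The array of a piece is the sum of its residues and its unlinked ends, taken with their provisional signs. Ends of deleted links count as unlinked. Each such array has mass at most $4\cdot2+4=12$, and their masses sum to at most $4KP+4(K^2+2KP)$. Apply Lemma~\ref{lem:mass} to these arrays, and multiply the provisional sign of each move by the sign of its piece.

\textit{Error.} Fix a level $i$ and an event $t$. The residues and the unlinked ends change $b_i^t$ by $\mathcal{O}(\log(K^2+KP))$ in total. A surviving link lies inside one piece, so its two ends still carry opposite vectors. It affects $b^t$ only if exactly one of them lies in the first $t$ columns. Links join consecutive ends of a type, so this happens for at most one link of each type. Level $i$ occurs in at most $K$ types, and hence the links change $b_i^t$ by at most $K$. The total is $\mathcal{O}(K+\log P)$.
\end{proof}

\begin{lemma}\label{lem:round}
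Let $x\ge0$ satisfy (\ref{eq:assign}). Algorithm \ref{alg:round} returns a $0/1$ vector $\tilde x$ that satisfies (\ref{eq:assign}), with $|b_i^t(\tilde x)-b_i^t(x)|=\mathcal{O}(D)$ for all $i$ and $t$.
\end{lemma}
\begin{proof}
Line 2 preserves nonnegativity and (\ref{eq:assign}), and it changes each of at most $n(K+1)$ entries by less than $\theta$. Each entry has a coefficient in $[-1,1]$ in $b_i^t$. So this line changes $b_i^t$ by at most $1$.

Suppose an iteration starts with all entries nonnegative multiples of $\theta$. For each $j$, the integers $x_{j,a}/\theta$ sum to the even number $1/\theta$. The odd ones can therefore be paired, into at most $(K+1)/2\le K$ moves. Whatever the signs, the moves turn all entries into nonnegative multiples of $2\theta$ and preserve (\ref{eq:assign}). So the output is integral. The steps $\theta$ sum to less than $1$, and Lemma~\ref{lem:signs} gives the bound.
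\end{proof}

\subsection{Approximation Algorithm for DDP using Levels}

After rounding, each delivery $j$ has one launch level $a_j$, defined by $\tilde x_{j,a_j}=1$. Its drone must still be put back at one of two levels. We need to make these choices so that every level receives the drones it expects, and so that no single drone is rounded down too often.

\vspace{1mm}
\noindent\textbf{Variable Specification:}
For a drone $d$, let $w_d$ be the sum of $s_j$ over the deliveries it has completed. Its \textit{gauge} $y_d\in[0,K+1]$ is a level that is allowed to be fractional. The gauge is only a bookkeeping device, and every drone starts with a full battery.

\vspace{1mm}
\noindent\textit{Description of Algorithm \ref{alg:dispatch}:}
A drone with a fractional gauge waits on the truck until a second drone comes back with a gauge between the same two integers. The two then exchange gauge until one of them has an integral gauge. The gauge that rises belongs to the drone that has really spent more.

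\begin{algorithm}
\caption{\textsc{Dispatch}($\tilde x$)}\label{alg:dispatch}
\DontPrintSemicolon
\For{$i\gets0$ \KwTo $K$}{
$f_i\gets1+\lceil\max_{0\le t\le2n}(-b_i^t(\tilde x))\rceil$\;
Put $f_i$ drones with $y_d=i$ and $w_d=0$ on the truck\;
}
\For{$t\gets1$ \KwTo $2n$}{
\uIf{$t=L_j$ for some $j$}{
Launch $j$ with any drone on the truck that has $y_d=a_j$\;
}
\Else{
Let $t=R_j$, and let $d$ be the drone returning from $j$\;
$y_d\gets y_d+s_j$; $w_d\gets w_d+s_j$\;
\If{two drones $d_1,d_2$, named so that $w_{d_1}\ge w_{d_2}$, have gauges in one interval $(i,i+1)$, $i\in\mathbb{Z}$}{
$\rho\gets\min\{i+1-y_{d_1},\ y_{d_2}-i\}$\;
$y_{d_1}\gets y_{d_1}+\rho$; $y_{d_2}\gets y_{d_2}-\rho$\;
}
}
}
\textbf{return} the nonempty assignments of the drones\;
\end{algorithm}

\begin{lemma}\label{lem:avail}
Algorithm \ref{alg:dispatch} finds a drone for every launch, and each drone receives a compatible set.
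\end{lemma}
\begin{proof}
Let $f=\sum_{i=0}^Kf_ie_i$. We show by induction that after event $t$ each interval $(i,i+1)$ contains at most one gauge, and
\begin{equation}\label{eq:inv}
\sum_{d\text{ on the truck}}h(y_d)=f+b^t(\tilde x).
\end{equation}
Both statements hold for $t=0$.

The return of $j$ adds $h(a_j+s_j)$ to both sides of (\ref{eq:inv}); note that $a_j+s_j<K+1$. An exchange keeps both gauges in $[i,i+1]$, where $h$ is affine, and preserves their sum. So it preserves (\ref{eq:inv}). It also makes at least one of the two gauges integral.

Now let $t=L_j$ and $a=a_j$. Just before this event, coordinate $a$ of (\ref{eq:inv}) equals $f_a+b_a^t(\tilde x)+1\ge2$. At most two drones with fractional gauges contribute to this coordinate, one from $(a-1,a)$ and one from $(a,a+1)$. Each contributes less than $1$. Hence some drone on the truck has gauge exactly $a$. Launching it subtracts $e_a$ from both sides.

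A drone is launched only after its previous return, so its deliveries are compatible.
\end{proof}

\begin{lemma}\label{lem:load}
Let $F=\sum_if_i$ and $0<\gamma<1$. At the end of Algorithm~\ref{alg:dispatch}, every drone satisfies
\[
w_d\le\frac{K+1}{1-\gamma}+\frac{\ln F}{\gamma}.
\]
If all $p_j$ are zero, then $w_d\le K$.
\end{lemma}
\begin{proof}
For an integer $i$ and $0\le p\le1$, let $\varphi(i+p)=(1-\gamma)^i(1-\gamma p)$. This function is decreasing, and it is affine on each $[i,i+1]$. Consider
\[
\Phi=\sum_d\exp(\gamma w_d)\,\varphi(y_d),
\]
summed over all $F$ drones, including those in flight. Initially $\Phi\le F$, and launches do not change $\Phi$.

A drone that flies $j$ has an integral gauge until it returns. So the return multiplies its term by
\[
\exp(\gamma(g_j+p_j))\,(1-\gamma)^{g_j}(1-\gamma p_j)\le1.
\]
An exchange changes $\Phi$ by
\[
-\rho\gamma(1-\gamma)^i\bigl(\exp(\gamma w_{d_1})-\exp(\gamma w_{d_2})\bigr)\le0.
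\]
Thus $\Phi\le F$ at the end. Since $y_d\le K+1$, we get $\exp(\gamma w_d)(1-\gamma)^{K+1}\le F$. Take logarithms and use $-\ln(1-\gamma)\le\gamma/(1-\gamma)$.

If all $p_j$ are zero, there are no exchanges, and $w_d\le y_d\le K$ throughout.
\end{proof}

\begin{algorithm}
\caption{\textsc{PackByLevels}($\eta,K$)}\label{alg:main}
\DontPrintSemicolon
Find an optimal solution $(x,M)$ of the level LP\;
$\tilde x\gets$ \textsc{RoundLevels}($x$)\;
\textbf{return} \textsc{Dispatch}($\tilde x$)\;
\end{algorithm}

\begin{lemma}\label{lem:fleet}
Algorithm \ref{alg:main} runs in time polynomial in $K$ and the size of the input, including $\eta$. It puts $F\le M+\mathcal{O}(KD)$ drones on the truck.
\end{lemma}
\begin{proof}
The LP has $\mathcal{O}(nK)$ variables and constraints. Algorithm~\ref{alg:round} has $\mathcal{O}(\log(nK))$ iterations, each polynomial by Lemma~\ref{lem:signs}. Algorithm~\ref{alg:dispatch} has $f_i\le n+1$ and makes at most one exchange per event.

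By (\ref{eq:balance}) and Lemma~\ref{lem:round}, we have $f_0\le M+\mathcal{O}(D)$, and $f_i=\mathcal{O}(D)$ for $1\le i\le K$.
\end{proof}

\begin{theorem}\label{thm:int}
If $B$ and all costs are integers, then in polynomial time we can find a solution of DDP, with no reserve, that uses at most $\OPT^*+\mathcal{O}(B\min\{B,\log n\})$ drones.
\end{theorem}
\begin{proof}
If $B>n$, give each delivery its own drone. Otherwise run Algorithm~\ref{alg:main} with $\eta=1$ and $K=B$. All $p_j$ are zero, so Lemma~\ref{lem:lp} applies with $\delta=0$, and $M\le\OPT^*$. Also $D=\mathcal{O}(\min\{B,\log n\})$. The assignments are feasible by Lemmas~\ref{lem:avail} and~\ref{lem:load}, and Lemma~\ref{lem:fleet} bounds their number.
\end{proof}

In particular, the additive error is a constant for every fixed $B$. We now come to arbitrary costs.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1$ and $\kappa=\varepsilon^{-2}\log(\OPT/\varepsilon)$. In time polynomial in the input size and $1/\varepsilon$, we can find a solution of DDP with reserve $\varepsilon$ that uses at most
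\[
\OPT^*+\mathcal{O}\bigl(\kappa\min\{\kappa,\log n\}\bigr)
\]
drones.
\end{theorem}
\begin{proof}
The colouring algorithm of \cite{JM22} returns, in polynomial time, a solution with $m\le2\,\OPT+\omega$ drones. So $\OPT\le m\le3\,\OPT$. For an absolute constant $C\ge2$, to be fixed below, put
\[
\gamma=\frac1{\lceil C/\varepsilon\rceil},\qquad\ell=\lceil\log(m/\gamma)\rceil,\qquad U=\frac{3\ell}{\gamma^2}.
\]
Let $\eta=B/U$ and $K=(1+\gamma)U$, which is an integer. We run Algorithm~\ref{alg:main} with these parameters. Until $C$ is fixed, all hidden constants are independent of it.

\textit{Number of drones.} For a feasible set $S$, the quantity $\sum_{j\in S}(g_j+\xi_j)$ is a sum of independent $0/1$ variables, some of them constant, and its mean is at most $U$. By the Chernoff bound, it exceeds $K$ with probability at most
\[
\delta=\exp(-\gamma^2U/3)=\exp(-\ell)\le\frac1{2m}.
\]
Lemma~\ref{lem:lp} gives $M\le(1+2\delta)\OPT^*\le\OPT^*+1$. Both $m$ and $1/\gamma$ are at most $2^\ell$, so $\log K=\mathcal{O}(\ell)$. Since $P\le\sum_js_j\le Um$, we also have $\log P=\mathcal{O}(\ell)=\mathcal{O}(K)$. Lemma~\ref{lem:fleet} now gives
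\begin{equation}\label{eq:F}
F\le\OPT^*+\mathcal{O}\bigl(K\min\{K,\log(nK)\}\bigr).
\end{equation}

\textit{Loads.} By (\ref{eq:F}), $F\le m+\mathcal{O}(K^2)$, so $\ln F=\mathcal{O}(\ell)$. The load of drone $d$ is $\eta w_d$, and Lemma~\ref{lem:load} gives
\[
\frac{\eta w_d}{B}=\frac{w_d}U\le\frac{1+\gamma+1/U}{1-\gamma}+\frac{\mathcal{O}(\ell)}{\gamma U}=1+\mathcal{O}(\gamma).
\]
Fix $C$ so that the right side is at most $1+\varepsilon$. By Lemma~\ref{lem:avail}, the output is then a solution with reserve $\varepsilon$.

We now have $K=\Theta(\kappa)$, which gives the running time. If $K\le n$, then (\ref{eq:F}) is the stated bound. If $K>n$, the bound holds because at most $n$ drones receive a delivery.
\end{proof}

\begin{corollary}\label{cor:ptas}
For every fixed $0<\varepsilon\le1$, a solution with reserve $\varepsilon$ and at most $(1+\varepsilon)\OPT$ drones can be found in polynomial time.
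\end{corollary}
\begin{proof}
The error in Theorem~\ref{thm:main} is at most $\varepsilon\,\OPT$ once $\OPT\ge m_0$, where $m_0$ depends only on $\varepsilon$. Compute $m$ as in that proof, and apply the theorem if $m\ge3m_0$.

Otherwise, round all costs down to multiples of $\varepsilon B/n$. Solve the rounded instance exactly by dynamic programming in launch order. A state records the last delivery and the rounded load of each of at most $3m_0$ drones, so there are polynomially many states. The solution has at most $\OPT$ drones, and restoring the costs adds at most $\varepsilon B$ to each load.
\end{proof}

\begin{corollary}\label{cor:large}
Let $k\ge1$ be an integer and $0<\varepsilon\le1$. If all costs are at least $B/k$, a solution with reserve $\varepsilon$ and at most $\OPT+\mathcal{O}((k/\varepsilon)\log n)$ drones can be found in polynomial time.
\end{corollary}
\begin{proof}
Let $Q=\lceil k/\varepsilon\rceil$. Replace each $c_j$ by $\lceil c_jQ/B\rceil$ and the budget by $Q+k$. A feasible set has at most $k$ deliveries, so it stays feasible. Conversely, a set that is feasible now has original load at most $(Q+k)B/Q\le(1+\varepsilon)B$. Apply Theorem~\ref{thm:int}.
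\end{proof}

When the costs are small, the reserve can be traded for drones.

\begin{corollary}\label{cor:small}
Let $k\ge2$ be an integer, and suppose all costs are at most $B/k$. In time polynomial in the input size and $k$, we can find a solution of DDP, with no reserve, that uses at most $\frac k{k-1}\OPT+\mathcal{O}(k^4\log^2(k\,\OPT))$ drones.
\end{corollary}
\begin{proof}
Let $\beta=B/(2k)$ and $B'=B-\beta$. Consider a set $S$ of an optimal solution whose load exceeds $B'$. Remove $k-1$ parts $S_1,\dots,S_{k-1}$ from it, one at a time. Each part is a single delivery of cost at least $\beta$ if one remains, and otherwise a minimal set of load at least $\beta$. Each part has load at most $B/k$, so the remaining load always exceeds $B'-(k-1)B/k=\beta$. The parts therefore exist, and the rest $S_k$ also has load at least $\beta$.

The $k$ sets $S\setminus S_i$ have load at most $B'$. With weight $1/(k-1)$ each, they cover every delivery of $S$ exactly once. Hence the fractional optimum for budget $B'$ is at most $\frac k{k-1}\OPT$. Splitting $S$ into $S_1$ and $S\setminus S_1$ shows that the integral optimum for $B'$ is at most $2\,\OPT$. Apply Theorem~\ref{thm:main} with budget $B'$ and $\varepsilon=1/(2k)$, and note that $(1+\varepsilon)B'\le B$.
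\end{proof}

\section{Conclusion}\label{section:concl}

With any fixed reserve $\varepsilon>0$, every instance of DDP can be scheduled in polynomial time on $\OPT+\mathcal{O}(\log^2\OPT)$ drones, whatever the clique size and the degree of its conflict graph. Unless $\mathrm{P}=\mathrm{NP}$, the additive term cannot be smaller than order $1/\varepsilon$. We determined the best additive term up to a factor $\mathcal{O}(\log n)$ in two cases: integer costs without a reserve, and costs at least $B/k$, for fixed $k\ge7$, with a reserve.

For arbitrary costs a gap remains between $1/\varepsilon$ and $1/\varepsilon^2$, even if logarithmic factors are ignored. We also do not know whether the additive term can be made to depend on $\varepsilon$ alone, or whether $\mathcal{O}(B)$ is achievable for integer costs. Since Theorem~\ref{thm:main} uses a reserve, it does not settle the question in \cite{JM22} of an asymptotic approximation scheme that respects the budget exactly.

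\begin{thebibliography}{99}

\bibitem{AS} A.~A. Ageev and M.~I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8 (2004).

\bibitem{Balanced} A.~Antoniadis, F.~H\"uffner, P.~Lenzner, C.~Moldenhauer, and A.~Souza. Balanced interval coloring. In \emph{STACS}, 2011.

\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3 (1981).

\bibitem{Betti} F.~Betti Sorbelli, F.~Cor\`o, S.~K. Das, L.~Palazzetti, and C.~M. Pinotti. Greedy algorithms for scheduling package delivery with multiple drones. In \emph{ICDCN}, 2022.

\bibitem{BJ} H.~L. Bodlaender and K.~Jansen. Restrictions of graph partition problems. Part I. \emph{Theoret. Comput. Sci.} 148 (1995).

\bibitem{Bohus} G.~Bohus. On the discrepancy of 3 permutations. \emph{Random Structures Algorithms} 1 (1990).

\bibitem{DW} S.~Das and A.~Wiese. On minimizing the makespan when some jobs cannot be assigned on the same machine. In \emph{ESA}, 2017.

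\bibitem{DT} J.-C. Deville and Y.~Till\'e. Unequal probability sampling without replacement through a splitting method. \emph{Biometrika} 85 (1998).

\bibitem{DA} I.~Doron-Arad. Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin. arXiv:2611.09447, 2026.

\bibitem{DKS} I.~Doron-Arad, A.~Kulik, and H.~Shachnai. An APTAS for bin packing with clique-graph conflicts. arXiv:2011.04273, 2020.

\bibitem{EPR} F.~Eisenbrand, D.~P\'alv\"olgyi, and T.~Rothvo{\ss}. Bin packing via discrepancy of permutations. \emph{ACM Trans. Algorithms} 9 (2013).

\bibitem{EL} L.~Epstein and A.~Levin. On bin packing with conflicts. \emph{SIAM J. Optim.} 19 (2008).

\bibitem{HR} R.~Hoberg and T.~Rothvoss. A logarithmic additive integrality gap for bin packing. In \emph{SODA}, 2017.

\bibitem{HS} D.~S. Hochbaum and D.~B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. \emph{J. ACM} 34 (1987).

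\bibitem{Online} S.~Jana, G.~F. Italiano, M.~J. Kashyop, A.~L. Konstantinidis, E.~Kosinas, and P.~S. Mandal. Online drone scheduling for last-mile delivery. arXiv:2402.16085, 2024.

\bibitem{JM22} S.~Jana and P.~S. Mandal. Approximation algorithms for drone delivery packing problem. In \emph{ICDCN}, 2023. arXiv:2208.14304.

\bibitem{JM26} S.~Jana and P.~S. Mandal. Approximating energy-constrained drone delivery packing problem for last-mile logistics. arXiv:2604.23015, 2026.

\bibitem{Jansen} K.~Jansen. An approximation scheme for bin packing with conflicts. \emph{J. Comb. Optim.} 3 (1999).

\bibitem{KK} N.~Karmarkar and R.~M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{FOCS}, 1982.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7 (1986).

\bibitem{MurrayChu} C.~C. Murray and A.~G. Chu. The flying sidekick traveling salesman problem: optimization of drone-assisted parcel delivery. \emph{Transp. Res. Part C} 54 (2015).

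\bibitem{OAI} OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, \url{https://github.com/openai/math}, 2026.

\bibitem{VdC} J.~M. Val\'erio de Carvalho. Exact solution of bin-packing problems using column generation and branch-and-bound. \emph{Ann. Oper. Res.} 86 (1999).

\bibitem{EV} M.~E. van Kooten Niekerk, J.~M. van den Akker, and J.~A. Hoogeveen. Scheduling electric vehicles. \emph{Public Transport} 9 (2017).

\end{thebibliography}

\end{document}
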